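# Exact Variance of Spanning Forest Sampling for Personalized PageRank: The Role of Directed Faces in Planar Digraphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spanning forest sampling is a basic Monte Carlo technique for personalized PageRank (PPR). Its variance is a quadratic form in the co-occurrence matrix $\mathbf Q$, whose entries are the probabilities that two nodes receive the same root. The mean of the estimator solves a linear system, but no comparable method is known for its variance. We determine the complexity of computing this variance exactly on plane digraphs without dangling nodes. It is governed by $c$, the largest number of directed faces of a strongly connected component. First, we compute $\mathbf Q$, and the whole covariance matrix of the estimator, deterministically in $n^{O(c)}$ time, up to a polynomial in the input length. Second, for every fixed rational decay parameter, computing one entry of $\mathbf Q$ is #P-hard, and under the Exponential Time Hypothesis it cannot be done in $f(c)\,n^{o(c)}$ time. Both lower bounds hold on unweighted Eulerian plane digraphs of out-degree at most two. They also hold for the probability that a loop-erased $\alpha$-random walk contains a given arc, and, without the Eulerian restriction, for the variance of the PageRank centrality estimator.

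## 1 INTRODUCTION

Let $G=(V,E)$ be an unweighted digraph with $n$ nodes. An $\alpha$-random walk on $G$ halts with probability $\alpha$ at each step, and otherwise follows a uniformly chosen out-arc. The PPR vector $\boldsymbol\pi_{\boldsymbol\sigma}$ is the law of its last node when its first node is drawn from $\boldsymbol\sigma$.

Liao et al. [13, 14] estimate $\boldsymbol\pi_{\boldsymbol\sigma}$ by drawing a random rooted spanning forest and moving the mass of every node to its root. They show in [14] that this estimator has variance $\boldsymbol\sigma^T\mathbf Q\boldsymbol\sigma-\|\boldsymbol\pi_{\boldsymbol\sigma}\|_2^2$, where $\mathbf Q_{st}$ is the probability that $s$ and $t$ share a root. The same matrix appears in their analysis of progressive sampling and in their comparison of forests with walks. In their experiments, however, $\vec 1^T\mathbf Q\vec 1$ has to be estimated by further sampling.

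This raises a natural question: *on which digraphs can the variance of the forest estimator be computed exactly?* There is reason for hope. The law of one root and the law of the set of roots are both determinantal. Planarity usually gives more, through Fomin's identity [7] and, for undirected graphs, the formulas of Kenyon and Wilson [10, 11]. Yet none of these results gives $\mathbf Q$ on a planar digraph.

We answer the question for plane digraphs, with an exponent that is tight up to a constant factor. Call a face *directed* if all arcs on its boundary run around it in the same sense. Our main contributions are as follows.

**A new exact algorithm.** If every strongly connected component has at most $c$ directed faces, where $c\ge2$, we compute the joint law of any two roots in $n^{O(c)}$ time (Theorem 3.4). The graph may have large treewidth and many disjoint cycles. For example, a grid on a cylinder whose rings all turn the same way has $c=2$, however its radial edges are oriented.

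**Matching lower bounds.** For every fixed rational $\alpha$, computing $\mathbf Q_{st}$ is #P-hard on Eulerian plane digraphs of out-degree at most two. Under the Exponential Time Hypothesis (ETH), no $f(c)\,n^{o(c)}$ algorithm exists (Theorem 4.4). Thus planarity does not suffice, even with balanced degrees.

**Consequences beyond the variance.** The same bounds hold for the arc intensity of loop-erased walk. They also hold for the joint law of two roots when the two sources and the two roots alternate around one face. That is the first boundary arrangement not covered by Fomin's identity, and on undirected plane graphs it is a single determinant.

All lower bounds concern exact values. An additive approximation of $\mathbf Q_{st}$ is easily obtained by sampling.

## 2 PRELIMINARIES

The input digraph $G$ is simple, possibly with antiparallel arcs, and every node has an out-arc. The parameter $\alpha\in(0,1)$ is rational, and $q=\alpha/(1-\alpha)$.

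In a *rooted spanning forest*, each node either is a root or selects one out-arc, and the selected arcs form no cycle. Following them from $u$ gives the *root path* of $u$, which ends at its root $\rho[u]$. A forest is drawn with probability proportional to $\prod_r q\,d_{out}(r)$, the product being over its roots. The root path of $u$ is then distributed as the loop-erased $\alpha$-random walk from $u$ [13, 20]. Put

$$\tilde{\mathbf x}=\sum_u\boldsymbol\sigma(u)\,\mathbf e_{\rho[u]},\qquad \mathbf Q_{st}=\Pr(\rho[s]=\rho[t]).$$

**Lemma 2.1** ([14, Lemmas 4.1 and 4.2]). *$E[\tilde{\mathbf x}]=\boldsymbol\pi_{\boldsymbol\sigma}$, and $Var[\tilde{\mathbf x}]:=E\|\tilde{\mathbf x}-\boldsymbol\pi_{\boldsymbol\sigma}\|_2^2=\boldsymbol\sigma^T\mathbf Q\boldsymbol\sigma-\|\boldsymbol\pi_{\boldsymbol\sigma}\|_2^2$.*

A *plane* digraph comes with a planar embedding. A face is *directed* if it lies on the same side, left or right, of all its boundary arcs.

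**Definition 2.2.** Give each strongly connected component of a plane digraph $G$ its inherited embedding, and count its directed faces. Then $c(G)$ is the largest of these counts, or $2$ if that is larger.

### 2.1 Basic Forest Identities

Our proofs use weights of both signs. Let $H$ be a loopless digraph, with parallel arcs allowed, arc weights $w_e$ and node weights $m_v$. Let $\mathbf M_{vv}=m_v$, and for $u\ne v$ let $-\mathbf M_{uv}$ be the total weight of the arcs from $u$ to $v$. The *root weight* of $v$ is

$$q_v=m_v-\sum_{e\text{ leaving }v}w_e .$$

The weight of a forest is the product of the weights of its arcs and roots. The unweighted model is the case $w_e=1$, $m_v=(1+q)d_{out}(v)$.

The principal minor $\det\mathbf M[U]$ on a node set $U$ has two standard expansions.

* By the matrix-tree theorem [4], it is the total weight of the acyclic ways in which each node of $U$ can become a root or select an out-arc. The arc may leave $U$.
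* By the Leibniz formula, it is a sum over families of disjoint directed cycles in $U$. Each cycle $\gamma$ contributes a factor $-w(\gamma)$, where $w(\gamma)=\prod_{e\in\gamma}w_e$, and each uncovered node $v$ contributes $m_v$.

Define

$$Z(sa,tb)=\sum_{\gamma,\gamma'}w(\gamma)\,w(\gamma')\det\mathbf M[V\setminus(\gamma\cup\gamma')].$$

The sum is over node-disjoint simple directed paths $\gamma$ from $s$ to $a$ and $\gamma'$ from $t$ to $b$. Paths of length zero are allowed. The analogous sum over one path is a cofactor of $\mathbf M$.

**Lemma 2.3.**

1. *For $a\neq b$, the forests with $\rho[s]=a$ and $\rho[t]=b$ have total weight $q_aq_bZ(sa,tb)$.*
2. *The forests in which the root path of $s$ contains an arc $e'=(b,t)$ have total weight $w_{e'}\sum_rq_rZ(sb,tr)$.*
3. *Let $s,t,a,b$ be distinct, and add arcs $(a,s)$ and $(b,t)$ of weights $y$ and $y'$, keeping all $m_v$. The coefficient of $yy'$ in $\det\mathbf M$ is $Z(sa,tb)-Z(sb,ta)$. The first term comes from the families in which the new arcs lie on different cycles, and the second from those in which they lie on one cycle.*

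*Proof.* For (1) and (2), fix the root paths and apply the first expansion to the remaining nodes. In (1) the two paths are disjoint because their roots differ. For (3), apply the second expansion and delete the two new arcs. □

### 2.2 The State-of-the-art Formulas

Lemma 2.3(3) gives the *difference* of the two pairings as a determinant. The entry $\mathbf Q_{st}$ requires their *sum*, since

$$(1-\mathbf Q_{st})\det\mathbf M=\sum_{r\ne r'}q_rq_{r'}Z(sr,tr').\tag{1}$$

If the terminals lie on one face in the order $s,t,b,a$, then $Z(sb,ta)=0$ by planarity, and $Z(sa,tb)$ is a determinant. This is the two-path case of Fomin's identity [7]. If the order is $a,s,b,t$ and the weights are symmetric, reversing one path leads back to that case.

Kenyon and Wilson treat all boundary connection patterns of undirected plane graphs [10], and handle terminals on several faces with $SL_2$ connections [11]. These methods rely on symmetric weights. To our knowledge, the complexity of $\mathbf Q$ on planar digraphs has not been determined before.

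## 3 A NEW EXACT ALGORITHM

We separate the two pairings inside the determinant by recording a few integers for each term. In Sections 3.1 and 3.2, $H$ is a simple, strongly connected, weighted plane digraph with $n$ nodes, $m=O(n)$ arcs and $c$ directed faces. The *terminals* $s,t,a,b$ are distinct.

### 3.1 Marking the Irregular Faces

A *corner* is the angle between two consecutive arcs at a node. It is *mixed* if one arc enters the node and the other leaves it, and *pure* otherwise. Let $\mu(v)$ be the number of mixed corners at node $v$, and $\nu(F)$ the number of pure corners of face $F$. Both are even. Strong connectivity gives $\mu(v)\ge2$, and $\nu(F)=0$ exactly when $F$ is directed.

A node is *special* if it is a terminal or has $\mu(v)\ge4$. A face is *marked* if $\nu(F)\neq2$, or if it has a mixed corner at a special node.

**Lemma 3.1.** *We have $c\ge2$, and at most $5c$ faces are marked.*

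*Proof.* There are $2m$ corners, so Euler's formula gives $\sum_v(\mu(v)-2)+\sum_F(\nu(F)-2)=-4$. This is a discrete index formula (compare [8]). Separating the directed faces, we obtain

$$\sum_v(\mu(v)-2)+\sum_{F\text{ not directed}}(\nu(F)-2)=2c-4.$$

All terms on the left are nonnegative, so $c\ge2$. A node with $\mu(v)\ge4$ marks at most $\mu(v)\le2(\mu(v)-2)$ faces. A face with $\nu(F)\ge4$ contributes at least $2$ to the sum. Together these account for at most $4c-8$ marked faces. The remaining terminals mark at most $8$ faces, and there are $c$ directed faces. □

An unmarked face has one corner where both arcs leave the node and one where both arcs enter it. Its boundary consists of two directed walks from the first corner to the second. The face lies to the left of one walk and to the right of the other, and no interior node of either walk is special.

### 3.2 Recovering the Pairing from Heights

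A *flow* is a vector $f\in\mathbb Z_{\ge0}^E$ with net outflow $1$ at $s$ and $t$, $-1$ at $a$ and $b$, and $0$ elsewhere. A *configuration* consists of two disjoint paths from $\{s,t\}$ to $\{a,b\}$, together with disjoint cycles avoiding them. Its arc set is a flow.

Fix a marked face $F_0$. Also fix a reference flow $f_0$, the sum of a path from $s$ to $a$ and a path from $t$ to $b$. For any flow $f$, the difference $f-f_0$ is a circulation. By planarity there is a unique integer *height* function $h_f$ on the faces with $h_f(F_0)=0$ and

$$f(e)-f_0(e)=h_f(\mathrm{left}(e))-h_f(\mathrm{right}(e))\quad\text{for all arcs }e.\tag{2}$$

The *signature* of $f$ is the restriction of $h_f$ to the marked faces.

Call a flow *tame* if the inflow and the outflow of every special node are at most $1$. A tame flow has a canonical *resolution*. Draw $f(e)$ parallel strands along each arc $e$, and at each node join incoming to outgoing strands without crossings. This can be done in only one way. At a non-special node the in-arcs are consecutive, and at a special node there is at most one strand. The resolution consists of closed curves and two paths, so it pairs $\{s,t\}$ with $\{a,b\}$. A configuration is tame and is its own resolution.

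**Lemma 3.2.** *Let $f$ be a tame flow and $f'$ any flow with the same signature. Then $f'$ is tame, and the two resolutions give the same pairing.*

*Proof.* Put $\delta=h_{f'}-h_f$, which vanishes on the marked faces. We use induction on $\sum_F|\delta(F)|$. If this sum is zero, then $f=f'$. Otherwise assume $\max\delta>0$. The case $\min\delta<0$ is symmetric, with left and right exchanged.

Orient each dual edge from the left face of its arc to the right face. A directed dual cycle would give a directed cut of $H$, so the dual is acyclic. Hence some face $F$ maximizes $\delta$ and receives no dual edge from another maximizer. This face is unmarked. For every arc $e$ with $F$ on its right, (2) gives

$$f'(e)-f(e)=\delta(\mathrm{left}(e))-\delta(F)<0,$$

and therefore $f(e)\ge1$.

Raise $h_f(F)$ by one. This removes one unit from the boundary walk that has $F$ on its right, and adds one unit to the other boundary walk. The result $f''$ is a flow with the same signature. Special nodes occur on $F$ only at pure corners, so their inflows and outflows are unchanged. Thus $f''$ is tame.

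Consider the strand nearest to $F$ on each arc of the first walk. At an interior node of this walk, the noncrossing matching joins the two strands adjacent to the mixed corner of $F$. These strands therefore form one continuous piece. Pushing this piece across $F$ creates no crossing and moves no endpoint. It produces the resolution of $f''$, which thus has the same pairing as that of $f$. Finally, $\sum_F|\delta(F)|$ has decreased by one. □

For each marked face $F$, fix a simple path from $F_0$ to $F$ in the undirected dual. Summing (2) along it gives

$$h_f(F)=\sum_e\epsilon_F(e)\,(f(e)-f_0(e)),\qquad \epsilon_F(e)\in\{0,\pm1\}.$$

One variable $z_F$ per marked face therefore records the signature. This leads to Algorithm 1.

**Algorithm 1: TwoPaths**

```
Input:  a strongly connected weighted plane digraph H, distinct s, t, a, b
Output: Z(sa,tb)
1  mark the faces; fix F0, f0 and the vectors eps_F
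2  multiply each w_e by the product of z_F^eps_F(e) over marked faces F
3  add arcs (a,s) and (b,t) with weights y and y'
4  interpolate Phi(z), the coefficient of yy' in det M
5  Z <- 0
6  for each monomial of Phi with a nonzero coefficient do
7      find a 0/1 flow with the signature of this monomial
8      if its resolution joins s to a then add the coefficient to Z
9  return Z
```

**Lemma 3.3.** *Algorithm 1 computes $Z(sa,tb)$ in $n^{O(c)}$ time, up to a polynomial in the bit length of the weights.*

*Proof.* By Lemma 2.3(3), $\Phi$ is a sum over configurations. A configuration joining $s$ to $a$ appears with its weight in $Z(sa,tb)$. One joining $s$ to $b$ appears with minus its weight in $Z(sb,ta)$. In both cases the monomial encodes the signature.

By Lemma 3.2, all configurations with one monomial have the same pairing, and any flow with that signature reveals it. So the algorithm adds up exactly the terms of $Z(sa,tb)$.

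The Laurent polynomial $\Phi$ has at most $5c$ variables, with exponents in $[-m,m]$. It can be interpolated from $n^{O(c)}$ rational determinants. Line 7 asks for integer heights that are prescribed on the marked faces and satisfy

$$0\le f_0(e)+h(\mathrm{left}(e))-h(\mathrm{right}(e))\le1\quad\text{for all }e.$$

These difference constraints are feasible, because some configuration has this signature. The Bellman–Ford algorithm finds an integer solution. □

### 3.3 General Plane Digraphs

**Theorem 3.4.** *Let $G$ be a plane digraph with $c=c(G)$. The following can be computed exactly and deterministically in $n^{O(c)}$ time, up to a polynomial in the bit length of $\alpha$: the joint law of $(\rho[s],\rho[t])$ for all $s,t$, the matrix $\mathbf Q$, and the probability that any given root path contains any given arc.*

*Proof.* We first compute $Z(sa,tb)$. List the strongly connected components $C_1,C_2,\dots$ in topological order. The matrix $\mathbf M$ is block triangular, so the determinant in the definition of $Z$ factors over the components. Each path meets each component in at most one contiguous segment.

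We process the components in order. The state before $C_j$ records, for each path, its first node outside $C_1\cup\dots\cup C_{j-1}$, or the fact that it has ended. For each path whose recorded node is in $C_j$, we choose its last node in $C_j$. We then choose an arc leaving $C_j$ from that node, or end the path if that node is its target.

The transition weight is the path sum in $\mathbf M[C_j]$ for the at most two chosen segments. It is zero if the two segments share an endpoint. It is a minor, up to sign, if at most one segment has positive length. Otherwise Lemma 3.3 computes it. There are $O(n^2)$ states and polynomially many transitions.

Lemma 2.3 now gives the arc probabilities, and $\Pr(\rho[s]=a,\rho[t]=b)$ for $a\ne b$. The remaining values are

$$\Pr(\rho[s]=\rho[t]=a)=\boldsymbol\pi_s(a)-\sum_{b\ne a}\Pr(\rho[s]=a,\rho[t]=b),$$

where the single-source PPR vector $\boldsymbol\pi_s$ is found by solving a linear system. □

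## 4 NEW LOWER BOUNDS

Fix a rational $\alpha\in(0,1)$. We first show that signed weights can be simulated by unweighted graphs. We then use signed weights to simulate crossings. Finally, we draw a family of crossing curves that tests many inequalities at once.

### 4.1 Removing Weights by Subdivision

Let $s,t,a,b$ be distinct nodes and $e'=(b,t)$ an arc. We consider three problems on an unweighted digraph, each paired with a weighted sum.

| | Problem | Weighted sum |
|---|---|---|
| P1 | compute $\mathbf Q_{st}$ | $W_1=\sum_{r\ne r'}q_rq_{r'}Z(sr,tr')$ |
| P2 | compute $\Pr(\rho[s]=a,\rho[t]=b)$ | $W_2=Z(sa,tb)$ |
| P3 | compute the probability that the root path of $s$ contains a given arc | $W_3=w_{e'}\sum_rq_rZ(sb,tr)$ |

**Lemma 4.1.** *Suppose that every node of $H$ has exactly two out-arcs, and that $w_e\in\{0,\pm1\}$ and $m_v\in\{0,1\}$. Then $W_i$ can be computed in polynomial time with an oracle for P$i$. All queries are simple unweighted subdivisions of $H$.*

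*Proof.* Let $H$ have $N$ nodes. Order the two out-arcs of each node. The *type* of a node is the triple formed by its node weight and its two arc weights, so there are at most $18$ types. Replace the weights of the nodes of type $\tau$ by variables $(m_\tau,y_\tau,y'_\tau)$.

In each term of $W_i$, every node contributes one factor that is linear in its own triple. The only exceptions are $a$ and $b$ in $W_2$, which contribute none. Hence $W_i$ is homogeneous of known degree in each triple. It is therefore determined by its restriction to $m_\tau=2(1+q)$ for all $\tau$. This restriction has at most $36$ variables and degree at most $N$.

Now subdivide each arc $e$ by $\ell_e\ge1$ new nodes, and consider the unweighted forest model on the resulting graph. A new node is a root with weight $q$, or points forward with weight $1$. Sum over these choices, and divide by $1+q$ for each new node. An old node then reaches the head of its out-arc $e$ with weight $y_e=(1-\alpha)^{\ell_e}$. It stops, either at itself or inside one of its two subdivided arcs, with total weight

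$$2q+\sum_e(1-y_e)=2(1+q)-\sum_ey_e.$$

This is the weighted model on $H$ with arc weights $y_e$ and $m_v=2(1+q)$. Two old nodes share a root in one model exactly when they do in the other.

Let $\mathbf M$ be the matrix of this weighted model. By Lemma 2.3 and (1), the three oracles return

$$1-\frac{W_1}{\det\mathbf M},\qquad \frac{(2q)^2W_2}{\det\mathbf M},\qquad \frac{W_3}{\det\mathbf M}.$$

For P3, we query the last arc of the subdivision of $e'$.

Assign one length to each of the at most $36$ variables, and let the lengths range independently over $1,\dots,N+1$. This evaluates the restriction on a grid large enough for interpolation. We interpolate, restore homogeneity, and substitute the original weights. □

### 4.2 Simulating Crossings

A *diagram* is a finite family of oriented closed plane curves whose union is connected and whose only intersections are transversal double points. Self-crossings are allowed. To *smooth* a subfamily, we erase the other curves and, at every remaining crossing, join each incoming piece to the adjacent outgoing piece. This yields disjoint oriented circles, known as Seifert circles.

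Our diagrams have one *probe* curve, $\theta$ *forced* curves and $p$ *optional* curves. We turn such a diagram into a weighted plane digraph $H$ in three steps.

**Crossings.** Replace each crossing by a gadget on the nodes $g_0,\dots,g_6$, with the following arcs.

| Weight | Arcs |
|---|---|
| $1$ | $g_0g_2,\ g_2g_4,\ g_4g_6,\ g_1g_3,\ g_1g_2,\ g_3g_4$ |
| $-1$ | $g_2g_3,\ g_3g_5$ |
| $0$ | $g_4g_5,\ g_0g_6$ |

Draw the even nodes on one rail and the odd nodes on a parallel rail, with $g_0g_6$ outside the even rail. The gadget is planar and acyclic. Its inputs $g_0,g_1$ and outputs $g_5,g_6$ lie on its boundary in the order $g_0,g_1,g_5,g_6$. One branch of the crossing enters at $g_0$ and leaves at $g_5$. The other enters at $g_1$ and leaves at $g_6$.

**Extra nodes.** Put one extra node of node weight $0$ on each forced curve. On the probe, put two consecutive extra nodes $a,s$, and elsewhere two consecutive extra nodes $b,t$. All nodes except those on the forced curves just mentioned have node weight $1$.

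**Segments.** Replace each piece of curve between gadgets or extra nodes by two parallel arcs. One has weight $0$. The other has weight $1$, except on one piece of each optional curve, where it has weight $-1$. Let $e=(a,s)$ and $e'=(b,t)$ be the arcs of weight $1$ on those two pieces.

Every node of $H$ has in-degree and out-degree two. Since $H$ is connected, it is strongly connected.

For a set $X$ of optional curves, smooth the family consisting of $X$, the probe and the forced curves. Call $X$ *joining* if $e$ and $e'$ end up on the same circle.

**Lemma 4.2.** *Let $J$ be the number of joining sets. Then*

$$Z(sb,ta)=(-1)^\theta J,\qquad Z(sa,tb)=(-1)^{\theta+1}(2^p-J).$$

*Moreover, $H$ has no more directed faces than the diagram.*

*Proof.* We first sum path weights inside a gadget. From $g_0$, the totals at $g_2,\dots,g_6$ are $1,-1,0,1,0$. From $g_1$, they are $1,0,1,0,1$. So a single path has total weight $1$ if it follows its branch of the crossing, and total weight $0$ if it switches branches. The only disjoint pair of paths with nonzero weight is $g_0g_2g_4g_6$ with $g_1g_3g_5$. It has weight $-1$ and realizes the smoothing.

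Now consider the families of disjoint cycles that contain $e$ and $e'$, weighted as in the Leibniz expansion. Group them by the set of segments they use. Within a group, the way in which the segments link up into cycles is fixed, so the sum factors over the gadgets.

A group has nonzero weight only if its segments form a union of whole curves. These curves must include the probe, and also every forced curve, since otherwise a node of weight $0$ is uncovered. So the relevant groups are indexed by the sets $X$.

Suppose that the $1+\theta+|X|$ chosen curves have $\chi$ crossings, and that their smoothing has $\kappa$ circles. The group has weight $(-1)^{|X|+\chi+\kappa}$. Smoothing one crossing changes the number of closed curves by exactly one, so $\kappa\equiv1+\theta+|X|+\chi\pmod 2$. Every $X$ therefore contributes $(-1)^{\theta+1}$. The formulas follow from Lemma 2.3(3).

For the last claim, faces inside a gadget or between two parallel arcs are not directed. Every other face comes from a face of the diagram. If that face lies to the left of one segment and to the right of another, the same is true in $H$. □

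### 4.3 Encoding Inequalities by Winding Numbers

An instance of **#Packing** consists of vectors $v_1,\dots,v_p\in\mathbb Z_{\ge0}^k$ and an integer $\theta\ge0$, all in unary. The task is to count the *feasible* sets $X\subseteq[p]$, namely those for which

$$u_j(X):=\sum_{i\in X}v_i(j)\le\theta\quad\text{for all }j\in[k].$$

A zero vector only doubles the count, and a coordinate that is zero in all vectors imposes no condition. We assume that neither occurs.

**Lemma 4.3.** *From such an instance we can build, in polynomial time, a diagram with at most $5k+2$ directed faces whose joining sets are exactly the feasible sets. The pieces $as$ and $bt$ lie on its outer face.*

*Proof.* A *cable* is a bundle of parallel strands with a common direction. We draw two closed cables, as in Figure 1.

```
        +------------->---------------+
        |                             |     item cable
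        +---<---+   +---<---+   +--<--+
                |   |       |   |
    +-----<-----|---|-------|---|--------+
  e v           ^   v       ^   v        ^ e'   corridor
    +----->-----|---|-------|---|--------+
                +-<-+       +-<-+
```

*Figure 1: One item strand making two detours across a corridor with θ = 0.*

**The corridor.** Draw $\theta+1$ concentric counterclockwise rectangles, long and horizontal. The outermost one is the probe, with $e$ on its left side and $e'$ on its right side. The others are the forced curves.

**The item cable.** Let $U=1+\max_{i,j}v_i(j)$. Above the corridor, draw a clockwise rectangular cable with $U$ strands for each item $i$. Its lower run heads west, and we make all modifications there.

First insert a braid that cyclically permutes the $U$ strands of each item. These strands then form one closed curve, the optional curve of item $i$.

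Next, for each $j\in[k]$ in turn, choose $v_i(j)$ strands of each item $i$. A braid moves the chosen strands to the bottom of the cable. They then make a detour as nested U-shapes: vertically down across the whole corridor, west, and vertically up again. The inverse braid restores the order. The detours occupy disjoint ranges of abscissae, away from the short sides of the corridor.

The diagram is connected and has polynomially many crossings. Both $e$ and $e'$ are on its outer face.

**Joining sets.** Fix $X$, and let $\phi$ be the total winding number of the corridor and the curves in $X$. Smoothing preserves $\phi$ away from the crossings. The circles with value $1$ on their left and $0$ on their right form the boundary of $\Omega=\{\phi\ge1\}$. Both $e$ and $e'$ lie on this boundary.

A downward ray from a generic point meets an item curve at least as often in its lower run as in its upper run. Item curves thus have nonpositive winding number everywhere, and $\Omega$ lies inside the probe.

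Inside the probe, we have $\phi=\phi^+-\phi^-$. Here $\phi^+$ counts the rectangles around the point. On each vertical line it is largest at the horizontal midline of the corridor, and does not increase away from that line. Its value on the midline is $\theta+1$ wherever a detour crosses. The term $\phi^-$ counts the selected U-shapes around the point, and depends only on the abscissa. Its maximum over detour $j$ is $u_j(X)$.

If $u_j(X)>\theta$ for some $j$, the vertical line through the middle of detour $j$ misses $\Omega$. It separates $e$ from $e'$, so $X$ is not joining. Otherwise every vertical section of $\Omega$ over the corridor is an interval around the midline. Then $\Omega$ is a disk with a single boundary circle, and $X$ is joining.

**Directed faces.** Collapse each cable to a single line. The resulting skeleton has six nodes per detour: a split, a merge and four crossings. It is connected, with $6k$ nodes and $11k$ arcs, so it has $5k+2$ faces.

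Every face of the diagram that does not contain a face of the skeleton is of one of two kinds. It may extend between two adjacent parallel strands of a cable, and then it lies to the left of one and to the right of the other. Or it lies within one braid or one crossing of two cables. There all strands advance in a common direction, so there is no directed closed walk. In neither case is the face directed. □

### 4.4 Hardness of the Three Problems

ETH and the sparsification lemma [9] imply that, for some $\eta>0$, satisfiability of 3-CNF formulas with $N$ variables and clauses in total cannot be decided in $O(2^{\eta N})$ time.

**Theorem 4.4.** *Fix a rational $\alpha\in(0,1)$. Restrict the input to simple, unweighted, strongly connected plane digraphs in which every node has equal in-degree and out-degree, both at most two. Then each of P1, P2 and P3 is #P-hard under polynomial-time Turing reductions. Under ETH, none of them can be solved in $f(c)\,n^{o(c)}$ time for any function $f$, where $c=c(G)$. For P2, this holds even when $a,s,b,t$ lie on the outer face in this order.*

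*Proof.* **Reduction from #Packing.** Build the diagram of Lemma 4.3 and its digraph $H$. By Lemma 4.2, $W_2$ determines the number $J$ of feasible sets.

For the other two problems, note that $e$ enters $s$ and $e'$ enters $t$. Neither arc occurs in any $Z(sr,tr')$. So $W_1$ depends on $w_e$ and $w_{e'}$ only through $q_a$ and $q_b$. Writing $W_1(w_e,w_{e'})$, with all other arc weights and all node weights fixed, we get

$$W_1(0,0)-W_1(1,0)-W_1(0,1)+W_1(1,1)=Z(sa,tb)+Z(sb,ta)=(-1)^\theta(2J-2^p).$$

In the same way, $W_3(0,1)-W_3(1,1)=Z(sb,ta)=(-1)^\theta J$.

Lemma 4.1 evaluates all these sums by queries on subdivisions of $H$. These subdivisions belong to the stated class, have $c\le5k+2$, and have $a,s,b,t$ on the outer face in this order. The reduction takes polynomial time, with an exponent independent of $k$.

**#P-hardness.** Counting the independent sets of a graph is #P-complete [17]. It is the case of #Packing in which the items are the vertices, the $v_i$ are their edge-incidence vectors, and $\theta=1$.

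**The ETH bound.** Take a 3-CNF formula with $N$ variables and clauses in total. Introduce a 0/1 unknown for each literal, with equations $x+\bar x=1$. For each clause, require that its literals and two private 0/1 slack unknowns sum to $3$. This gives at most $N$ equations in $O(N)$ unknowns, each with at most five terms. The system is solvable exactly when the formula is satisfiable.

Fix $k$. Split the equations into $k$ groups, and combine each group into one equation by using its members as digits in base $6$. No carries occur. We obtain equations $u_j(X)=\theta_j$ for $j\in[k]$, whose coefficients and right-hand sides are below $6^{\lceil N/k\rceil}$.

By inclusion–exclusion, their number of solutions is a signed sum of $2^k$ counts with constraints $u_j(X)\le\theta'_j$, where $\theta_j'\in\{\theta_j,\theta_j-1\}$. To obtain a common threshold, put $\theta=1+\max_j\theta'_j$ and add an item with vector $(\theta-\theta'_j)_j$. The desired count is the #Packing count with this item available, minus the count without it.

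Suppose that one of the three problems has an $f(c)\,n^{o(c)}$ algorithm. For each fixed $k$, we then decide satisfiability in time

$$O_k(1)\cdot\big(N\,6^{N/k}\big)^{O(1)+o(k)}.$$

For sufficiently large $k$ this is $O(2^{\eta N})$, a contradiction. □

## 5 RESULTS FOR THE VARIANCE

We now return to the forest estimator.

**Corollary 5.1.** *On a plane digraph with $c=c(G)$, the covariance matrix of $\tilde{\mathbf x}$ for any rational source $\boldsymbol\sigma$ can be computed exactly in $n^{O(c)}$ time, up to a polynomial in the input length.*

*Proof.* We have

$$E[\tilde{\mathbf x}(a)\tilde{\mathbf x}(b)]=\sum_{s,t}\boldsymbol\sigma(s)\boldsymbol\sigma(t)\Pr(\rho[s]=a,\rho[t]=b),$$

and Theorem 3.4 supplies every term. □

This formula also holds for signed $\boldsymbol\sigma$. Power iterations are affine maps, so we also obtain the exact variance of the power-iterated forest estimator of [14], and of its residual-based estimator for a given residual.

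**Corollary 5.2.** *Fix a rational $\alpha\in(0,1)$. In each of the following cases, computing $Var[\tilde{\mathbf x}]$ is #P-hard and, under ETH, has no $f(c)\,n^{o(c)}$ algorithm.*

1. *The source is $\boldsymbol\sigma=(\mathbf e_s+\mathbf e_t)/2$, and the graph is as in Theorem 4.4.*
2. *The source is uniform, and the graph is a plane digraph with out-degree at most two and in-degree at most three.*

*Proof.* The vector $\boldsymbol\pi_{\boldsymbol\sigma}$ is computable in polynomial time. By Lemma 2.1, the variance therefore determines $\boldsymbol\sigma^T\mathbf Q\boldsymbol\sigma$. In case (1), this equals $(1+\mathbf Q_{st})/2$.

In case (2), the variance determines $S(G)=\vec1^T\mathbf Q\vec1$. Add a node $s'$ whose only arc is $(s',s)$, and a node $t'$ whose only arc is $(t',t)$. This preserves planarity, the value of $c$, and the law of the forest on the old nodes. Each new node independently selects its arc with probability $1-\alpha$. Hence

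$$S(G+s'+t')-S(G+s')-S(G+t')+S(G)=2(1-\alpha)^2\,\mathbf Q_{st}.$$

Both cases now follow from Theorem 4.4. □

Case (2) covers the quantity $n_r=\vec1^T\mathbf Q\vec1/n$ that is estimated by sampling in [14]. Unless FP = #P, no polynomial-time exact method can replace that step, even on planar digraphs of bounded degree. In contrast, a one-hot source always has variance $1-\|\boldsymbol\pi_s\|_2^2$. Thus two source nodes already suffice for hardness.

## 6 RELATED WORK

Forest sampling rests on Wilson's algorithm [20]. Avena and Gaudillière [1] showed that the roots form a determinantal process. Liao et al. [13, 14] applied the forests to PPR and expressed the variance through $\mathbf Q$. On undirected graphs, Pilavcı et al. [16] obtained closed-form variances for forest estimators of smoothed signals. Those formulas need only the law of one root at a time, or averages over trees, and do not give $\mathbf Q$. The probability that two nodes lie in different trees has been analyzed on mean-field and one-dimensional graphs [2, 3], and bounded through the resolvent [15].

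The closest exact results are those of Fomin [7] and of Kenyon and Wilson [10, 11], discussed in Section 2.2. Theorem 4.4 shows that, unless FP = #P, their boundary and intensity formulas have no polynomial-time counterpart on general planar digraphs. Theorem 3.4 gives such a counterpart for two paths when the number of directed faces is bounded.

Several of our tools have earlier sources. Enumerating homology classes of planar disjoint paths goes back to Schrijver [18]. Moving between planar flows by changing one face potential comes from Khuller, Naor and Klein [12]. Variables that record winding inside a determinant are used in [5, 11]. Signed planar crossover gadgets for determinants appear in [6], and reduction by interpolation is due to Valiant [19]. Seifert smoothing and the packing of equations into digits are classical. Our contribution is the link between directed faces and the pairing of two paths (Lemmas 3.1 and 3.2), and the corridor construction showing that this link is tight (Lemmas 4.2 and 4.3).

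## 7 CONCLUSION

We studied the exact variance of spanning forest sampling for PPR on plane digraphs. With at most $c$ directed faces per strongly connected component, it is computable in $n^{O(c)}$ time. For unbounded $c$ it is #P-hard at every fixed rational decay parameter, and under ETH the exponent is optimal up to a constant factor. We have not treated surfaces of higher genus, where the proof of Lemma 3.2 does not apply as written, or the degree-weighted matrix $\mathbf Q_d$ that [14] introduces for undirected graphs.
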